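# The Discrepancy Principle for the Nonstationary Modified Linearized Bregman Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonstationary modified linearized Bregman algorithm (NMLBA) reduces the residual in a norm weighted by $(KK^*+\alpha_nI)^{-1}$, but it is stopped when the unweighted residual falls below $\tau$ times the noise level. We ask when this yields a regularization method. We work on $\ell^2$ with a fixed threshold, summable solutions, deterministic noise, and nonincreasing $\alpha_n$ with limit $\bar\alpha$. For $\bar\alpha>0$ and every bounded $K$ we find a critical constant $\tau_K$. The stopped iterates converge in $\ell^1$, stably under $\ell^1$ perturbations of the solution, if $\tau>\tau_K$, and this property fails if $\tau<\tau_K$. We bound $\tau_K$ sharply in terms of $\bar\alpha$ and the essential norm of $K$. We then consider deblurring on $\mathbb Z^2$ with an undecimated tight frame and a finitely supported kernel whose symbol has a zero. For any $\tau>1$, the method is regularizing if and only if $\bar\alpha>0$. If $\alpha_n$ tends to zero geometrically, then for every $\tau$ and a dense $G_\delta$ set of images, the worst-case $\ell^2$ error is unbounded as the noise level tends to zero.

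## 1 Introduction

We consider the linear inverse problem

$$g=Kf^\star+e,\qquad \|e\|\le\delta, \tag{1}$$

where $K$ is a bounded operator from $\ell^2$ into a real Hilbert space, $f^\star\in\ell^1$ is unknown, and the noise level $\delta$ is given. In frame-based deblurring $K=AD^*$, where $A$ is a blur and $D^*$ is the synthesis operator of a tight frame. We work in infinite dimensions so that the conclusions do not rest on a fixed image size.

Cai, Osher and Shen [2] proposed the modified linearized Bregman algorithm for such problems. Huang, Donatelli and Chan [6] allowed its parameter to vary and obtained NMLBA:

$$\begin{cases}z^n=z^{n-1}+K^*P_n(g-Kf^{n-1}),\\ f^n=\mathbf S_\mu(z^n),\end{cases}\qquad P_n=(KK^*+\alpha_nI)^{-1}. \tag{2}$$

Here $z^0=f^0=0$, and $\mathbf S_\mu$ applies $x\mapsto\operatorname{sgn}(x)(|x|-\mu)_+$ to each entry. The iteration is stopped by the discrepancy principle, that is, at the first $n\ge0$ with

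$$\|g-Kf^n\|\le\tau\delta. \tag{3}$$

The experiments in [6] use $\tau=1+10^{-15}$ and $\alpha_n=\alpha_0q^{n-1}+\bar\alpha$ with $\bar\alpha=10^{-15}$. The condition $\bar\alpha>0$ is imposed there to identify the limit of the iterates, and the authors remark that it is stronger than what the linear iteration needs.

There is a mismatch between (2) and (3). Step $n$ decreases the residual in the norm induced by $P_n$, while (3) watches a different norm. For $\mu=0$ this is harmless, since (2) is then the iterated Tikhonov method, and geometric parameters with (3) give order-optimal rates [5]. For $\mu>0$ the thresholding does not commute with $P_n$. We therefore ask: *for which $\tau$ and which sequences $\alpha_n$ is (2), stopped by (3), a regularization method?*

The closest results that we know avoid the mismatch. Jin and Lu [8] analyze an iteration of the form (2) with a general strongly convex penalty and a step size rule. They prove regularization for a stopping rule in which the residual is weighted by $\alpha_nP_n$. Converting such a rule into (3) by comparing norms costs a factor of order $(1+\|K\|^2/\bar\alpha)^{1/2}$ in $\tau$. The rule (3) itself has been analyzed for the unpreconditioned iteration [7], and for implicit methods that solve a nonlinear minimization problem at each step [9]. Variants of (2) with approximate preconditioners are studied in [3], and the choice of parameters is examined numerically in [1].

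Our answer, for nonincreasing $\alpha_n\to\bar\alpha$ and in the sense of the definition in Section 2, has three parts.

1. If $\bar\alpha>0$, every bounded $K$ has a critical constant $\tau_K$. The method is regularizing for $\tau>\tau_K$ and is not for $\tau<\tau_K$.
2. If $\bar\alpha>0$ and $K$ has essential norm $s$, then
$$\tau_K\le\tau^*(s):=\frac{s^2+2\bar\alpha}{2\sqrt{\bar\alpha(s^2+\bar\alpha)}}, \tag{4}$$
and this bound cannot be lowered. However, $\tau_K\le1$ whenever $K^*K$ is bounded on $\ell^1$.
3. Consider a finitely supported blur on $\mathbb Z^2$ whose symbol has a zero, with an undecimated tight frame. If $\bar\alpha>0$, every $\tau>1$ works. If $\bar\alpha=0$, no $\tau$ works. For geometric parameters the failure occurs even in the $\ell^2$ norm of the image.

Thus, for these blurs, the hypothesis $\bar\alpha>0$ of [6] is exactly what the stopping rule requires.

Section 2 collects basic estimates. Section 3 treats general operators with $\bar\alpha>0$, and Section 4 treats deblurring. Section 5 contains concluding remarks.

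## 2 Basic Estimates for the Iteration

The following assumption is in force throughout.

**Assumption 1** *The numbers $\mu$ and $\tau$ are positive and fixed, and $\alpha_1\ge\alpha_2\ge\dots>0$ is a fixed sequence with limit $\bar\alpha\ge0$.*

We write $\|\cdot\|$ for Hilbert space norms and $\|x\|_P^2=\langle x,Px\rangle$. Let

$$J(f)=\mu\|f\|_1+\tfrac12\|f\|^2,\qquad J^*(z)=\tfrac12\|\mathbf S_\mu(z)\|^2 .$$

These functions are convex conjugates, and $\nabla J^*=\mathbf S_\mu$. We call $f^\dagger\in\ell^1$ *minimal* if it minimizes $J$ among all solutions of $Kf=Kf^\dagger$. Every $g\in K\ell^1$ has exactly one minimal solution.

**Definition** *The method (2)–(3) is regularizing for $K$ if the following holds. Whenever $f^\dagger$ is minimal, $f_k^\star\to f^\dagger$ in $\ell^1$, $0<\delta_k\to0$ and $\|g_k-Kf_k^\star\|\le\delta_k$, the run with data $(g_k,\delta_k)$ stops for all large $k$, and the stopped iterates converge to $f^\dagger$ in $\ell^1$.*

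The usual definition is the special case $f^\star_k=f^\dagger$. Our positive results hold in the stronger form above. The counterexamples in Theorems 6 and 10 violate even the usual form.

Put $r^n=g-Kf^n$ and $w^n=\sum_{j=1}^nP_jr^{j-1}$, so that $z^n=K^*w^n$. As in [12], the iteration is a preconditioned gradient method for the convex function

$$\Psi(w)=J^*(K^*w)-\langle g,w\rangle,\qquad \nabla\Psi(w^n)=-r^n .$$

For $g=Kf^\star+e$ define

$$\sigma_n=\|r^{n-1}\|_{P_n},\qquad \rho_n=\|r^n\|_{P_n},\qquad \Delta_n=J(f^\star)+J^*(z^n)-\langle z^n,f^\star\rangle\ge0 .$$

Here $\Delta_n$ is a Bregman distance and $\Delta_0=J(f^\star)$. Estimates of the following kind are standard, cf. [7, 8, 12].

**Lemma 1** *For $n\ge1$ and $0\le m<n$:*

(i) *$\rho_n\le\sigma_n$ and $\alpha_{n+1}\sigma_{n+1}^2\le\alpha_n\rho_n^2$;*

(ii) *$\Psi(w^{n-1})-\Psi(w^n)\ge\frac12(\sigma_n^2+\rho_n^2)$;*

(iii) *$\Delta_n+\frac14\sum_{j=m+1}^n\sigma_j^2\le\Delta_m+\sum_{j=m+1}^n\|e\|_{P_j}^2$;*

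(iv) *$J(f^n)+\Delta_n=J(f^\star)+\langle w^n,e-r^n\rangle$ and $\|w^n\|_{P_n^{-1}}\le\sum_{j=1}^n\sigma_j$.*

**Proof:** Since $K^*P_nK\le I$ and $\mathbf S_\mu$ is firmly nonexpansive,

$$\|r^{n-1}-r^n\|_{P_n}^2\le\|f^n-f^{n-1}\|^2\le\langle f^n-f^{n-1},z^n-z^{n-1}\rangle=\langle r^{n-1}-r^n,P_nr^{n-1}\rangle .$$

Hence $\rho_n^2\le\langle r^n,P_nr^{n-1}\rangle\le\rho_n\sigma_n$. Together with $\alpha_{n+1}P_{n+1}\le\alpha_nP_n$, this proves (i).

Since $J^*$ is convex with a $1$-Lipschitz gradient,

$$\Psi(w^{n-1})-\Psi(w^n)\ge\langle r^n,P_nr^{n-1}\rangle+\tfrac12\|f^n-f^{n-1}\|^2 .$$

The last term is at least $\frac12\|r^n-r^{n-1}\|_{P_n}^2$, which gives (ii).

Next, $\Delta_j=\Psi(w^j)+J(f^\star)+\langle e,w^j\rangle$. By (ii),

$$\Delta_{j-1}-\Delta_j\ge\tfrac12\sigma_j^2-\|e\|_{P_j}\sigma_j\ge\tfrac14\sigma_j^2-\|e\|_{P_j}^2,$$

and (iii) follows by summation.

The identity in (iv) follows from $J(f^n)+J^*(z^n)=\langle z^n,f^n\rangle$ and $K(f^n-f^\star)=e-r^n$. The inequality follows from $P_n^{-1}\le P_j^{-1}$ for $j\le n$. □

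**Lemma 2** *Let $\bar\alpha>0$ and let $f^\dagger,f_k^\star,g_k,\delta_k$ be as in the definition, with $\delta_k=0$ also allowed. Choose an index $n_k$ in the $k$-th run such that*

$$(1+n_k)\left(\delta_k^2+\|r^{n_k}\|^2\right)\to0 .$$

*Then $\|w^{n_k}\|=O(\sqrt{n_k})$, $\Delta_{n_k}\to0$, and $f^{n_k}\to f^\dagger$ in $\ell^1$.*

**Proof:** By Lemma 1(iii), (iv) and the Cauchy–Schwarz inequality,

$$\bar\alpha\|w^n\|^2\le4n\left(J(f_k^\star)+n\delta_k^2/\bar\alpha\right).$$

This proves the first claim. Lemma 1(iv) then gives $J(f^{n_k})+\Delta_{n_k}\to J(f^\dagger)$. Also $Kf^{n_k}\to Kf^\dagger$. By minimality, $f^\dagger$ is the only weak cluster point of the bounded sequence $f^{n_k}$.

Both terms of $J$ are weakly lower semicontinuous, so $\Delta_{n_k}\to0$ and $\|f^{n_k}\|_1\to\|f^\dagger\|_1$. Entrywise convergence together with convergence of the $\ell^1$ norms implies convergence in $\ell^1$. □

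We note a consequence for exact data $g=Kf^\dagger$ and $\bar\alpha>0$. The sequence $\alpha_n\rho_n^2$ is nonincreasing and summable, so $n\|r^n\|^2\to0$. Lemma 2 gives

$$f^n\to f^\dagger\ \text{ in }\ell^1,\qquad \Delta_n\to0 . \tag{5}$$

## 3 The Discrepancy Principle with a Positive Limit

In this section $\bar\alpha>0$ and $P=(KK^*+\bar\alpha I)^{-1}$. We will use $P_n\le P\le(\alpha_n/\bar\alpha)P_n$.

### 3.1 The critical constant

The thresholding hides a residual $r$ from the iteration for a long time if all entries of $K^*Pr$ are small. This suggests measuring how large such a residual can be when it is explained, up to noise of norm one, by a vector of moderate $\ell^1$ norm. Define

$$\tau_K=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\|r\|:\ \|r-Kv\|\le1\ \text{ and }\ (1+\|v\|_1)\,\|K^*Pr\|_\infty\le\varepsilon\ \text{ for some }v\in\ell^1\Big\}. \tag{6}$$

We recall a form of the Kantorovich inequality [4]. If $0<aI\le Q\le bI$, then

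$$\|r\|\,\|Qr\|\le\frac{a+b}{2\sqrt{ab}}\,\langle r,Qr\rangle . \tag{7}$$

Indeed, $(bI-Q)(Q-aI)\ge0$ gives $\|Qr\|^2+ab\|r\|^2\le(a+b)\langle r,Qr\rangle$. Equality holds in (7) for $Q=\operatorname{diag}(a,b)$ and $r=(\sqrt b,\sqrt a)$.

Let $\|K\|_e$ denote the essential norm of $K$, that is, its distance from the compact operators.

**Theorem 3** *With $\tau^*$ as in (4), $\tau_K\le\tau^*(\|K\|_e)$. In particular, $\tau_K\le1$ if $K$ is compact. Also $\tau_K\le1$ if $K^*K$ is bounded on $\ell^1$.*

**Proof:** Let $\|r_k-Kv_k\|\le1$ and $(1+\|v_k\|_1)\|K^*Pr_k\|_\infty\to0$. Then

$$\langle r_k,Pr_k\rangle=\langle r_k-Kv_k,Pr_k\rangle+\langle v_k,K^*Pr_k\rangle\le\|Pr_k\|+o(1). \tag{8}$$

Hence $r_k$ is bounded, and $K^*Pr_k\to0$ weakly in $\ell^2$.

Fix $s>\|K\|_e$. The spectral subspace of $KK^*$ for $(s^2,\infty)$ is finite dimensional. For an eigenvector $y$ in it with eigenvalue $\lambda$,

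$$\langle r_k,y\rangle=\frac{\lambda+\bar\alpha}{\lambda}\langle K^*Pr_k,K^*y\rangle\to0 .$$

On the orthogonal complement of this subspace, (7) applies to $P$ with constant $\tau^*(s)$. With (8) we obtain

$$\|r_k\|\,\|Pr_k\|\le\tau^*(s)\|Pr_k\|+o(1).$$

So $\limsup\|r_k\|\le\tau^*(s)$. Now let $s\downarrow\|K\|_e$.

If $K^*K$ is bounded on $\ell^1$, then by symmetry it is bounded for the maximum norm. Since $K^*r=(K^*K+\bar\alpha I)K^*Pr$, we get $\langle K^*r_k,v_k\rangle\to0$. Therefore

$$\|r_k\|^2=\langle r_k,r_k-Kv_k\rangle+\langle K^*r_k,v_k\rangle\le\|r_k\|+o(1).$$

□

### 3.2 Convergence analysis of the stopped iteration

We first make precise how data can be hidden from the iteration.

**Lemma 4** *For each $\varepsilon>0$ there are $c,\delta_0>0$, depending only on $\varepsilon$, $\mu$, $\{\alpha_n\}$ and an upper bound for $\|K\|$, with the following property. If $\|g\|\le\delta_0$, then every iterate with*

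$$\|f^n\|_1\,\|K^*Pg\|_\infty\le c\|g\|^2$$

*satisfies $\|r^n\|\ge(1-\varepsilon)\|g\|$.*

**Proof:** Given $c>0$, choose $m$ with $\alpha_m\le(1+c)\bar\alpha$. Then choose $\delta_0$ so small that $f^j=0$ for $j\le m$ whenever $\|g\|\le\delta_0$. For $n\ge m$, Lemma 1(i) gives

$$\bar\alpha\|r^n\|_P^2\le\alpha_n\rho_n^2\le\alpha_m\rho_m^2\le\alpha_m\|g\|_P^2 .$$

Hence $\|g-Kf^n\|_P^2\le(1+c)\|g\|_P^2$ for all $n$. Expanding the square,

$$\|Kf^n\|_P^2\le c\|g\|_P^2+2\langle K^*Pg,f^n\rangle\le c(2+1/\bar\alpha)\|g\|^2 .$$

For $c$ small enough this implies $\|Kf^n\|\le\varepsilon\|g\|$. □

For the positive direction we look for a long range of iterations on which the weighted residual norm is almost constant. On such a range the dual iterates move almost along a straight line. This is a finite-time analogue of Pazy's theorem on the linear drift of nonexpansive iterations [11].

**Theorem 5** *Let $\bar\alpha>0$ and let $K$ be bounded.*

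(a) *If $\tau>\tau_K$, the method is regularizing, and the stopping indices are $o(\delta_k^{-2})$.*

(b) *If $\tau<\tau_K$, it is not regularizing. There are $f_k^\star\to0$ in $\ell^1$, $\delta_k\to0$ and admissible data $g_k$ such that the $k$-th run either never stops, or stops at an iterate of $\ell^1$ norm at least $k$.*

**Proof:** (a) By Lemma 2 it suffices to prove the claim on the stopping indices. Suppose it fails. Then, along a subsequence, there is $t_0>0$ such that

$$\|r^n\|>\tau\delta_k\qquad\text{for all }n\le t_0\delta_k^{-2}. \tag{9}$$

We often omit the index $k$, and all $o(\cdot)$ terms refer to $k\to\infty$.

*Step 1: a range with almost constant residual norm.* For $t>0$ let

$$\phi_k(t)=\alpha_n\rho_n^2/\delta_k^2,\qquad n=\lceil t\delta_k^{-2}\rceil .$$

By Lemma 1(i), $\phi_k$ is nonincreasing. For fixed $l$ and $n>l$, Lemma 1(i) and (iii) give

$$(n-l)\,\alpha_n\rho_n^2\le4\alpha_1\left(\Delta_l+n\delta_k^2/\bar\alpha\right).$$

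As $k\to\infty$, $\Delta_l$ tends to its value for the exact data $Kf^\dagger$. By (5), that value tends to zero as $l\to\infty$. Thus $\limsup_k\phi_k(t)\le4\alpha_1/\bar\alpha$ for every $t>0$. By (9), for $t<t_0$ and large $k$, $\phi_k(t)$ is also bounded below by a positive constant independent of $t$.

Pass to a subsequence along which $\phi_k(1/i)$ converges for every integer $i\ge1$. The limits increase with $i$ to some number $\bar\alpha\rho^2\in(0,\infty)$. By a diagonal argument and monotonicity, there is a null sequence $t_k'\ge\delta_k$ such that

$$\phi_k(t_k)\to\bar\alpha\rho^2\qquad\text{for every null sequence }t_k\ge t_k' . \tag{10}$$

Let $m=\lceil t_k'\delta_k^{-2}\rceil$. Then $m\to\infty$ and $\|r^m\|=O(\delta)$. By Lemma 2, $\|f^\star-f^m\|_1\to0$ and $\delta\|w^m\|\to0$. Now choose $t_k\to0$ so slowly that

$$t_k'+\|f^\star-f^m\|_1+\delta\|w^m\|=o(t_k), \tag{11}$$

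and let $n=\lceil t_k\delta_k^{-2}\rceil$. Then $m=o(n)$ and $\|w^m\|=o(n\delta)$. By (10) and Lemma 1(i), the numbers $\|r^m\|_P$, $\sigma_j$ and $\rho_j$ all equal $(\rho+o(1))\delta$, uniformly for $m<j\le n$.

*Step 2: the dual iterates move along a line.* Put $y=(w^n-w^m)/(n-m)$. Since $P^{-1}\le P_j^{-1}$, the triangle inequality gives $\|y\|_{P^{-1}}\le(\rho+o(1))\delta$. Convexity of $\Psi$ and Lemma 1(ii) give

$$\langle r^m,y\rangle\ge\frac{\Psi(w^m)-\Psi(w^n)}{n-m}\ge(\rho^2-o(1))\delta^2 .$$

Therefore

$$\|y-Pr^m\|_{P^{-1}}^2=\|y\|_{P^{-1}}^2-2\langle r^m,y\rangle+\|r^m\|_P^2=o(\delta^2).$$

It follows that $\tilde r:=P^{-1}w^n/n$ satisfies $\|\tilde r-r^m\|=o(\delta)$.

*Step 3: comparison with (6).* Put $\tilde v=f^\star-f^m$. Since $r^m-K\tilde v=e$, we have $\|\tilde r-K\tilde v\|\le\delta'$ for some $\delta'=(1+o(1))\delta$. Moreover $K^*P\tilde r=z^n/n$, and $\|z^n\|_\infty\le\mu+\|f^n\|_1=O(1)$ by Lemma 2. By (11),

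$$\Big(1+\frac{\|\tilde v\|_1}{\delta'}\Big)\frac{\|K^*P\tilde r\|_\infty}{\delta'}=O\Big(\frac{\delta+\|\tilde v\|_1}{t_k}\Big)=o(1).$$

Applying (6) to $\tilde r/\delta'$ and $\tilde v/\delta'$ gives $\limsup\|r^m\|/\delta\le\tau_K<\tau$. This contradicts (9).

(b) Choose $\tau'\in(\tau,\tau_K)$. By (6) there are $r_k,v_k$ with

$$\|r_k\|\ge\tau',\qquad \|r_k-Kv_k\|\le1,\qquad (1+\|v_k\|_1)\zeta_k\to0,$$

where $\zeta_k=\|K^*Pr_k\|_\infty$. By (8), the $r_k$ are bounded. Choose $\delta_k>0$ such that $\delta_k(1+\|v_k\|_1)\to0$ and $\zeta_k/\delta_k\to0$. Put $f_k^\star=\delta_kv_k$ and $g_k=\delta_kr_k$.

Apply Lemma 4 with $(1-\varepsilon)\tau'>\tau$. For large $k$, any iterate satisfying (3) must have $\|f^n\|_1\zeta_k>c\tau^2\delta_k$. Since $\zeta_k/\delta_k\to0$, the claim follows after passing to a subsequence. □

### 3.3 Sharpness of the Kantorovich bound

We now show that (4) cannot be improved, even for a fixed solution and with the error measured in $\ell^2$.

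**Theorem 6** *Let $\bar\alpha>0$, $s>0$ and $\tau<\tau^*(s)$. There exist an injective $K$ with $\|K\|=\|K\|_e=s$, a vector $f^\dagger\in\ell^1$, and data with $\|g_k-Kf^\dagger\|\le\delta_k\to0$, such that every run stops and the $\ell^2$ errors of the stopped iterates tend to infinity.*

**Proof:** Let $\Sigma=\operatorname{diag}(s,s_0)$ with $0<s_0<s$, and $Q=(\Sigma^2+\bar\alpha I)^{-1}$. For small $s_0$, the constant $\tau'$ in (7) for $Q$ exceeds $\tau$. Take $r\in\mathbb R^2$ with equality in (7) and $\|r\|=\tau'$.

Choose an orthonormal basis $a,b$ of $\mathbb R^2$ with $\Sigma a\perp Qr$. The distance from $r$ to the line $\mathbb R\Sigma a$ is $\langle r,Qr\rangle/\|Qr\|=1$. So $\|r-t_*\Sigma a\|=1$ for some $t_*\in\mathbb R$.

For $L\ge1$ let $u=L^{-1/2}(1,\dots,1)\in\mathbb R^L$, and define $K_L:\mathbb R\oplus\mathbb R^L\to\mathbb R^2\oplus u^\perp$ by

$$K_L(t,y)=\big(\Sigma(ta+\langle y,u\rangle b),\ s(y-\langle y,u\rangle u)\big).$$

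This matrix is invertible, and $K_LK_L^*=\Sigma^2\oplus s^2I$. Identify $r$ with $(r,0)$ and put $v=(t_*,0)$. Then

$$\|r-K_Lv\|=1,\qquad \|K_L^*Pr\|_\infty=|\langle\Sigma b,Qr\rangle|\,L^{-1/2}. \tag{12}$$

Fix $\theta\in(0,1)$ with $\theta\tau'>\tau$. For $k\ge k_0$, with $k_0$ large, put $\delta_k=2^{-k}$ and $\lambda_k=\sqrt{1-\theta^2}\,\delta_k/k$. Let $K$ be the direct sum of the blocks $K_{L_k}$ and of the scalar blocks $\lambda_k$, with $L_k$ chosen below. Let $f^\dagger$ equal $\theta\delta_kv$ on the block $K_{L_k}$, and zero on the scalar blocks.

The $k$-th noise vector is $\theta\delta_k(r-K_{L_k}v)$ on the block $K_{L_k}$, is $k\lambda_k$ on the block $\lambda_k$, and is zero elsewhere. Its norm is $\delta_k$. Since $g_k\in K\ell^1$, the run stops by (5).

The iteration acts on each block separately. On the block $\lambda_k$ the iterates converge to $k$ by (5), so they exceed $k/2$ for all $n\ge N_k$, where $N_k$ does not depend on $L_k$.

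On the block $K_{L_k}$ the data are $\theta\delta_kr$. There $\mu\|f^n\|_1\le\|z^n\|^2$ and $\|z^n\|\le2\|z^{n-1}\|+s\tau'\delta_k/\bar\alpha$. So $\|f^n\|_1$ is bounded for $n\le N_k$, independently of $L_k$. By (12) and Lemma 4, we can take $L_k$ so large that the residual on this block exceeds $\tau\delta_k$ for all $n\le N_k$. The run therefore stops after step $N_k$, with an error of at least $k/2$. □

For example, $\tau^*(1)\approx3.64$ when $\bar\alpha=0.02$, and $\tau^*(1)\approx1.6\times10^7$ when $\bar\alpha=10^{-15}$. A choice of $\tau$ close to one must therefore be justified by the structure of $K$.

## 4 Application to Image Deblurring

**Assumption 2** *$K=AD^*$, where $Ax=h*x$ on $\ell^2(\mathbb Z^2)$, $Dx=(d_1*x,\dots,d_q*x)$ and $D^*D=I$. The kernels $h\ne0$ and $d_1,\dots,d_q$ are real and finitely supported.*

This includes $D=I$ and the undecimated B-spline framelets with finitely many levels. The restored image is $x^n=D^*f^n$. We write $\hat h(\xi)=\sum_jh_je^{-ij\cdot\xi}$ for the symbol of the blur. It is nonzero almost everywhere, so $A$ is injective. The problem is ill-posed exactly when $\hat h$ has a zero, as it does for the $9\times9$ averaging blur in [6].

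### 4.1 Parameters with a positive limit

**Theorem 7** *Under Assumption 2, if $\bar\alpha>0$, the method is regularizing for every $\tau>1$. In particular, for every image $x^\dagger\in\ell^1(\mathbb Z^2)$ and data $\|g_k-Ax^\dagger\|\le\delta_k\to0$, the restored images converge to $x^\dagger$ in $\ell^1$.*

**Proof:** The operator $K^*K=DA^*AD^*$ is bounded on $\ell^1$, so Theorems 3 and 5 apply. The data $Ax^\dagger=K(Dx^\dagger)$ have a minimal solution $f^\dagger$, and $D^*f^\dagger=x^\dagger$ because $A$ is injective. □

### 4.2 Parameters tending to zero

A small coefficient needs many steps to cross the threshold, however small $\alpha_n$ is. This is the stagnation described in [10]. We show that it can delay (3) until the vanishing parameter has let the noise into the restoration.

First we give two lemmas. Let $T_a$ denote translation by $a\in\mathbb Z^2$, and write $r^n[g]$ and $x^n[g]$ to indicate the data.

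**Lemma 8** *Under Assumption 2, fix $n$, data $g_1,\dots,g_l$ and $p\in\{1,2\}$. Let $F$ be either $r^n$ or $x^n$. As $\min_{i\ne j}|a_i-a_j|\to\infty$,*

$$\liminf\Big\|F\Big[\sum_iT_{a_i}g_i\Big]\Big\|_p^p\ge\sum_i\|F[g_i]\|_p^p .$$

**Proof:** All linear operators in (2) commute with translations. The map $\mathbf S_\mu$ commutes with translations, is nonexpansive, and is additive on vectors with disjoint supports. Approximating $\ell^2$ vectors by finitely supported ones and using induction on $n$, we find that

$$F\Big[\sum_iT_{a_i}g_i\Big]-\sum_iT_{a_i}F[g_i]\to0\quad\text{in }\ell^2 .$$

Restrict to the sets $a_i+\Omega$ with $\Omega$ finite, pass to the limit, and let $\Omega$ increase to $\mathbb Z^2$. □

All integrals below are taken with respect to normalized measure on the torus. Define

$$\omega_n=\int\frac{\alpha_n}{|\hat h(\xi)|^2+\alpha_n}\,d\xi .$$

This sequence is nonincreasing, and it tends to zero if $\bar\alpha=0$. The next lemma bounds the error at *every* step of a range. This is needed because we cannot predict the exact step at which (3) will hold.

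**Lemma 9** *Under Assumption 2, let $v\in\ell^1(\mathbb Z^2)$, $E=J(Dv)$ and $1\le n_1\le n\le n_2$. Then*

$$\|x^n[Av]-v\|^2\le\frac{9E}{n_1}\exp\left(C_0\,n_2E\,\omega_{\lceil n_1/2\rceil}\right),$$

*where $C_0$ depends only on $D$ and $\mu$.*

**Proof:** Apply Lemma 1 with $f^\star=Dv$ and $e=0$. Part (iii) gives $\sum_j\sigma_j^2\le4E$, and part (iv) then gives

$$\mu\|f^j\|_1\le E+2\sqrt{jE}\,\rho_j .$$

Put $u^j=v-x^j=D^*(Dv-f^j)$ and $\phi_j=\rho_j^2+E/n_2$. Since $D^*$ is bounded on $\ell^1$,

$$\|u^j\|_1^2\le\kappa\phi_j\quad(1\le j\le n_2),\qquad \kappa=C_0n_2E .$$

Let $b_j=|\hat h|^2/(|\hat h|^2+\alpha_j)$. Then

$$\rho_j^2=\int b_j|\hat u^j|^2,\qquad \sigma_{j+1}^2=\int b_{j+1}|\hat u^j|^2 .$$

We have $b_{j+1}\ge b_j$, $\int(1-b_j)=\omega_j$ and $|\hat u^j|\le\|u^j\|_1$. Together with $\rho_{j+1}\le\sigma_{j+1}$, this yields

$$\phi_{j+1}\le\big(1+\kappa(\omega_j-\omega_{j+1})\big)\phi_j\quad(1\le j<n_2),\qquad \|u^n\|^2\le(1+\kappa\omega_n)\phi_n .$$

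Since $\sum_j\rho_j^2\le4E$, some $j_0$ with $\lceil n_1/2\rceil\le j_0\le n_1$ has $\rho_{j_0}^2\le8E/n_1$. Thus $\phi_{j_0}\le9E/n_1$. Multiplying the inequalities from $j_0$ to $n$ gives $\|u^n\|^2\le\phi_{j_0}e^{\kappa\omega_{j_0}}$. □

**Theorem 10** *Under Assumption 2, suppose that $\hat h$ has a zero and $\bar\alpha=0$. Let $\tau>0$ be arbitrary. There is a dense $G_\delta$ set of images $x^\dagger\in\ell^1(\mathbb Z^2)$ with the following property. For some data $\|g_k-Ax^\dagger\|\le\delta_k\to0$, the runs stop at indices $n_k$, and*

$$\|x^{n_k}-x^\dagger\|_1\to\infty .$$

*If $n^2\omega_n\to0$, the same holds with $\|x^{n_k}-x^\dagger\|\to\infty$. This condition is satisfied by $\alpha_n=\alpha_0q^{n-1}$ for every $\alpha_0>0$ and $0<q<1$.*

**Proof:** Let $p=1$ for the first claim and $p=2$ for the second. For an integer $R\ge1$, consider the images $x\in\ell^1$ for which there are $\delta<1/R$ and $\|e\|\le\delta$ such that the run with data $Ax+e$ stops at an image of $\ell^p$ norm greater than $R$. Let $U_R$ be the interior of this set. By Baire's theorem it suffices to show that each $U_R$ is dense. Fix $x_0\in\ell^1$ and $\varepsilon>0$.

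*Step 1: the noise pattern.* Let $\hat h(\xi_0)=0$, and put

$$v_W(j)=\chi(j/W)\cos(j\cdot\xi_0),\qquad \chi(t)=(1-|t_1|)_+(1-|t_2|)_+ .$$

Convolution with $h$ annihilates $\cos(j\cdot\xi_0)$. Hence $Av_W$ has $O(W^2)$ nonzero entries, each of size $O(1/W)$. Also $\cos^2(j\cdot\xi_0)$ has mean $1$ or $\frac12$. So there are $c_1,C_1>0$ such that, for all large $W$ and all $0<\eta\le1$,

$$\|Av_W\|\le C_1,\qquad \|v_W\|_\infty\le1,\qquad \|v_W\|^2\ge c_1W^2,\qquad J(\eta Dv_W)\le C_1\eta W^2 . \tag{13}$$

For a large integer $L$ set

$$\delta=\frac{\varepsilon\|h\|}{2\tau\sqrt L},\qquad n_1=\Big\lfloor\frac{\mu L}{\varepsilon}\Big\rfloor,\qquad \eta=\frac{72C_1}{c_1n_1},\qquad L'=\Big\lfloor\frac{\delta^2}{C_1^2\eta^2}\Big\rfloor .$$

Thus $\delta^{-2}$, $n_1$, $\eta^{-1}$ and $L'$ are all of order $L$. Below, $c$ and $C$ denote positive constants that do not depend on $L$ or $W$.

Let $\mathbf e_0$ be the unit impulse at the origin, and define

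$$x=x_0+\frac\varepsilon L\sum_{i=1}^LT_{a_i}\mathbf e_0,\qquad \tilde v=\eta\sum_{i=1}^{L'}T_{b_i}v_W,\qquad e=A\tilde v .$$

The points $0,a_i,b_i$ are placed far apart, after $L$ and $W$ have been fixed. Then $\|x-x_0\|_1=\varepsilon$ and $\|e\|\le\delta$. We examine the run with data $Ax+e$.

*Step 2: the rule is not met early.* For the data $(\varepsilon/L)A\mathbf e_0$, induction gives $\|z^n\|\le n\varepsilon/L\le\mu$ and $f^n=0$ for $n\le n_1$. The residual therefore has norm $\varepsilon\|h\|/L$. There are $L$ such impulses, and $L(\varepsilon\|h\|/L)^2=4\tau^2\delta^2$. By Lemma 8, if the points are far enough apart,

$$\|r^n\|>\tau\delta\qquad\text{for all }n\le n_1 . \tag{14}$$

*Step 3: the rule is met eventually.* The data equal $KD(x+\tilde v)$, and $J(D(x+\tilde v))\le CW^2$ by (13). Lemma 1(i) and (iii), applied with zero noise, give $\sum_{n\ge1}\|r^n\|^2\le CW^2$. Hence there is $n_2$ with $n_1\le n_2\le CW^2L$, independent of the positions of the points, such that

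$$\|r^n\|<\tau\delta\qquad\text{for some }n\le n_2 . \tag{15}$$

*Step 4: the noise has been restored.* Apply Lemma 9 to $v=\eta v_W$. The exponent there is at most $CW^4\omega_{\lceil n_1/2\rceil}$. Suppose for the moment that

$$CW^4\omega_{\lceil n_1/2\rceil}\le\log2 . \tag{16}$$

Then for $n_1\le n\le n_2$, by (13) and the choice of $\eta$,

$$\|x^n[Av]-v\|^2\le\frac{18C_1\eta W^2}{n_1}=\frac{c_1\eta^2W^2}{4}\le\frac{\|v\|^2}{4}.$$

Consequently $\|x^n[Av]\|\ge\frac12\|v\|$ and

$$\|x^n[Av]\|_1\ge\frac{\langle x^n[Av],v\rangle}{\eta}\ge\frac{\|v\|^2}{2\eta}.$$

There are $L'$ such patterns. By Lemma 8, if the points are far enough apart, the full run satisfies

$$\|x^n\|_1\ge cW^2,\qquad \|x^n\|^2\ge cW^2/L\qquad\text{for all }n_1\le n\le n_2 .$$

For $p=1$, fix a large $W$ with $cW^2>R$. Then (16) holds for large $L$, because $\omega_n\to0$. For $p=2$, take $W=\lceil W_0\sqrt L\rceil$ with $cW_0^2>R^2$. Then (16) holds for large $L$, because $n^2\omega_n\to0$. In both cases $\delta<1/R$ for large $L$, and

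$$\|x^n\|_p>R\qquad\text{for all }n_1\le n\le n_2 . \tag{17}$$

The conditions (14), (15) and (17) involve finitely many iterates. They are open conditions on the data, since the iterates are continuous in the data and $\|\cdot\|_p$ is lower semicontinuous on $\ell^2$. Together they show that $x\in U_R$. Hence $U_R$ is dense.

*Step 5: geometric parameters.* The function $|\hat h|^{-\beta}$ is integrable for some $\beta\in(0,1)$. To see this, factor $\hat h$ as a polynomial in $e^{i\xi_1}$, and factor its leading coefficient as a polynomial in $e^{i\xi_2}$. Then use Hölder's inequality and the bound $\sup_{\zeta\in\mathbb C}\int|e^{it}-\zeta|^{-1/2}\,dt<\infty$. It follows that

$$\omega_n\le\alpha_n^{\beta/2}\int|\hat h|^{-\beta},$$

which decays geometrically when $\alpha_n$ does. □

Theorems 7 and 10 together show that, under Assumption 2 with a symbol that has a zero and with $\tau>1$, *the method is regularizing if and only if $\bar\alpha>0$.*

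We also note that (14), (15) and (17) are open conditions on $\alpha_1,\dots,\alpha_{n_2}$. Each data set constructed above therefore also produces a large error for the sequence $\alpha_n+\bar\alpha$, provided that $\bar\alpha>0$ is small enough. The convergence in Theorem 7 is thus not uniform as $\bar\alpha\to0$.

## 5 Conclusions

We have determined when the ordinary discrepancy principle regularizes NMLBA with nonincreasing parameters and a positive limit $\bar\alpha$, apart from the borderline value $\tau=\tau_K$. The critical constant can be arbitrarily close to the Kantorovich ratio (4). It is at most one for compact operators and for blurs with undecimated framelets, which supports taking $\tau$ close to one in deblurring. For ill-posed blurs of this kind the positive limit is essential. The geometric sequence that is order optimal for the linear method can produce unbounded errors once a fixed positive threshold is introduced. If very small parameters are wanted, the weighted rule of [8] is the natural alternative.

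Our negative results concern worst-case deterministic noise. They do not assert failure for the white Gaussian noise used in [6], and we report no numerical experiments. The $\ell^2$ error for slowly vanishing $\alpha_n$ remains open, as does the corresponding question for the iterated Tikhonov thresholding algorithm of [6].
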